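\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\ED}{\mathcal E_{\hat D}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Computational Limits of Distribution Regression\\ with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Yu and Zhou obtained the rate $m^{-2\beta/(2\beta+1)}\log m$ for learning functionals $\mu\mapsto f(\int g(Q(x))\,d\mu(x))$ from $m$ bags of samples with neural networks. Here $Q$ is a polynomial, $g$ is Lipschitz and $f$ is $\beta$-H\"older. We determine the computational price of such rates. For sufficiently large bags, we train a network with $T$ operations per sample point and obtain excess risk $O((\log m\,\log T)^{-2\beta})$. This holds for all $m\le T\le\exp(m^\kappa)$, with any $\kappa<1/(2\beta+1)$. No algorithm making $T$ statistical queries of tolerance $1/m$ does better by more than a constant factor. The exact rate of the best kernel method is $(\log m)^{-4\beta}$. Thus networks need exponentially fewer samples than kernels, even for measures on an interval, but their advantage disappears in polynomial time. If learning with errors is nearly exponentially hard, no polynomial-time algorithm of any kind improves the exponent $4\beta$. The results extend to several inner integrals and to every order of smoothness. The main tool is an extrapolation formula which recovers a functional at a fine scale from signed combinations of coarse networks.
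\end{abstract}

\noindent{\it Keywords}: Learning theory, distribution regression, neural networks, approximation rates, computational complexity.

\section{Introduction}

In distribution regression one predicts a real response from a probability measure, and each training measure is seen only through a finite sample, called a bag. Most of the theory concerns kernel methods \cite{PSRW,SSPG,FGZ}. These are cheap to train, but they fix their features before seeing the responses. Neural networks can learn their features. Shi, Yu and Zhou \cite{SYZ} developed a learning theory for the following networks, in which one layer integrates against the input measure. Throughout, $\Omega$ is the closed unit ball of $\R^d$, $\cP(\Omega)$ is the set of Borel probability measures on it, and $\sigma(u)=\max\{u,0\}$.

\begin{defi}[\cite{SYZ}]
A fully connected neural network (FNN) of type $(J_1,J)$ is a functional
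\[
\mu\mapsto c\cdot H_J\circ\cdots\circ H_{J_1+1}\Big(\int_\Omega H_{J_1}\circ\cdots\circ H_1(x)\,d\mu(x)\Big),
\]
where each hidden layer $H_j$ is an affine map followed by $\sigma$ in every coordinate.
\end{defi}

The data arise in two stages. Pairs $(\mu_i,y_i)$, $1\le i\le m$, are drawn independently from a law $\rho$ on $\cP(\Omega)\times[-1,1]$. Given these pairs, $n$ independent points are drawn from each $\mu_i$, and $\hat\mu_i^n$ is their empirical measure. The learner receives $\hat D=\{(\hat\mu_i^n,y_i)\}_{i=1}^m$ and must estimate $f_\rho(\mu)=\E[y\mid\mu]$. The main theorem of \cite{SYZ} concerns
\begin{equation}\label{eq:target}
f_\rho(\mu)=f\Big(\int_\Omega g(Q(x))\,d\mu(x)\Big),
\end{equation}
with an unknown polynomial $Q$, Lipschitz function $g$ and $\beta$-H\"older function $f$. It gives the rate $m^{-2\beta/(2\beta+1)}\log m$ for empirical risk minimization over FNNs of type $(2,3)$, whatever the law of the inputs.

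That theorem leaves open whether anything is gained by using networks, for two reasons. A well-chosen kernel might learn \eqref{eq:target} just as fast. And the estimator is the global solution of a nonconvex problem, so it might not be computable in reasonable time.

We settle both points by finding the learning rate as a function of the sample size $m$ and a computational budget $T$. For $m\le T\le\exp(m^\kappa)$ with $\kappa<1/(2\beta+1)$, it is
\begin{equation}\label{eq:law}
(\log m\cdot\log T)^{-2\beta}.
\end{equation}
An explicit training scheme attains \eqref{eq:law} from two-stage data once $n\ge(\log m\log T)^2$. A lower bound of the same order holds unconditionally in the statistical query model. Hence the rate of \cite{SYZ} costs $\exp(m^{1/(2\beta+1)-o(1)})$ queries, about as much as exhaustive search. A polynomial budget gives $(\log m)^{-4\beta}$, and we show that this is also the exact rate of the best kernel method. Under a cryptographic assumption, the exponent $4\beta$ is optimal among all polynomial-time algorithms.

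The main work lies in the upper bound. Searching through $T$ candidates resolves the inner integral only to accuracy $1/\log T$. We show that signed combinations of the candidates, with coefficients of total size $R$, gain a further factor $\log R$. A sample of size $m$ supports $R=m^c$, and this produces the product in \eqref{eq:law}.

\medskip
\noindent\textbf{Notations}: $\|\cdot\|_\infty$ is the supremum norm and $\Pi$ is truncation to $[-1,1]$. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $d,q,s,\alpha,\beta,\kappa$, and ``large'' means larger than such a constant. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Main Results}

For $0<\alpha\le1$, let $\Lip_\alpha$ be the set of $u:\R\to[-1,1]$ with $|u(t)-u(t')|\le|t-t'|^\alpha$. Fix $q\ge1$, and let $\mathcal Q$ be the set of polynomials of degree at most $q$ bounded by $1$ on $\Omega$. For $\alpha,\beta\in(0,1]$ put
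\[
\cF=\Big\{\mu\mapsto f\Big(\int_\Omega g(Q(x))\,d\mu(x)\Big):\ f\in\Lip_\beta,\ g\in\Lip_\alpha,\ Q\in\mathcal Q\Big\}.
\]
Up to normalization, the class of \cite{SYZ} is the case $\alpha=1$. We call $\rho$ \emph{admissible} if $f_\rho\in\cF$.

\subsection{Rates of approximating composite functionals with fixed hidden layers}

\begin{thm}\label{thm:app}
There is a constant $C_0$ with the following property. For every large integer $N$ there is an explicit set $\cH_N$ of at most $e^{C_0N}$ FNNs of type $(2,3)$, each of width at most $N^{C_0}$ and bounded by $C_0$. For every $F\in\cF$ and every integer $1\le K\le N$, some combination $F^\sharp=\sum_{h\in\cH_N}c_hh$ satisfies
\[
\|F-F^\sharp\|_\infty\le C_0(KN^\alpha)^{-\beta},\qquad \sum_hc_h=1,\qquad\sum_h|c_h|\le e^{C_0K}.
\]
Moreover, $\|F-h\|_\infty\le C_0N^{-\alpha\beta}$ whenever $c_h\ne0$.
\end{thm}

Placed side by side, the members of $\cH_N$ form one network whose hidden layers do not depend on $F$. No other fixed features do better. To make this precise, define the Kolmogorov width and its version with bounded coefficients:
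\[
d_T=\inf_{\dim V\le T}\ \sup_{F\in\cF}\ \inf_{v\in V}\|F-v\|_\infty,\qquad
d_{T,R}=\inf_{\|h_i\|_\infty\le1}\ \sup_{F\in\cF}\ \inf_{\|c\|_1\le R}\Big\|F-\sum_{i=1}^Tc_ih_i\Big\|_\infty .
\]

\begin{thm}\label{thm:width}
For large $T$ and $\log T\le R\le T$,
\[
d_{T,R}\asymp(\log R)^{-\beta}(\log T)^{-\alpha\beta},\qquad d_T\asymp(\log T)^{-(1+\alpha)\beta}.
\]
\end{thm}

\subsection{Distribution regression with a computational budget}

We measure a predictor $h$ by its excess risk on a new bag,
\[
\cR_n(h)=\E\big(h(\hat\mu^n)-f_\rho(\mu)\big)^2 .
\]
With $\hat\mu^\infty=\mu$, the risk $\cR_\infty$ is the one used in \cite{SYZ}. The linear operator $B_nh(\mu)=\E[h(\hat\mu^n)\mid\mu]$ satisfies $\cR_\infty(B_nh)\le\cR_n(h)$ by Jensen's inequality. So an upper bound for $\cR_n$ also yields one for $\cR_\infty$. Write
\[
\ED(h)=\frac1m\sum_{i=1}^m(h(\hat\mu_i^n)-y_i)^2,\qquad\|h\|_{\hat D}^2=\frac1m\sum_{i=1}^mh(\hat\mu_i^n)^2 .
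\]

\begin{defi}[Localized greedy scheme]\label{def:greedy}
Let $\cH$ be a finite set of functionals, $R\ge1$, $r>0$ and $M\in\mathbb N$. For each $h_0\in\cH$ form
\[
\cA(h_0)=\{h_0\pm R(h-h_0):\ h\in\cH,\ \|h-h_0\|_{\hat D}\le r\}.
\]
Start from $v_0=h_0$. For $k=1,\dots,M$ set $v_k=(1-\eta_k)v_{k-1}+\eta_ka_k$, where $\eta_k=2/(k+1)$ and $a_k\in\cA(h_0)$ minimizes $\ED(v_k)$. Choose the $h_0$ for which $\ED(v_M)$ is smallest, and return $\hat f=\Pi v_M$.
\end{defi}

For $\cH=\cH_N$ the output is a truncated FNN of type $(2,3)$.

\begin{thm}\label{thm:upper}
Let $m$ be large, $n\in\mathbb N$ and $m\le T\le\exp(m^{1/(1+2\alpha\beta)})$. With $\cH=\cH_N$ and suitable $N,R,r,M$, the scheme uses at most $mnT$ arithmetic operations, and for every admissible $\rho$,
\begin{equation}\label{eq:upper}
\E\cR_n(\hat f)\le C(\log T)^{-2\alpha\beta}\Big(\log\frac{em}{(\log T)^{1+2\alpha\beta}}\Big)^{-2\beta}+4n^{-\beta}.
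\end{equation}
\end{thm}

At the largest budget the first term is $Cm^{-2\alpha\beta/(1+2\alpha\beta)}$. For $\alpha=1$ this is the rate of \cite{SYZ} without its logarithm.

A \emph{statistical query} (SQ) learner \cite{Kearns} submits measurable functions $\chi:\cP(\Omega)\times[-1,1]\to[-1,1]$ and receives $\int\chi\,d\rho$ up to an adversarial error at most $\tau$. It may be adaptive and randomized, and it may return any functional. Queries about bags are included, by conditioning on $(\mu,y)$. So is gradient descent on any architecture with bounded gradients known to accuracy $\tau$, at one query per parameter and step. We take $\tau=1/m$, which is finer than the accuracy of an average of $m$ observations. Let $\mathfrak R(m,T)$ be the infimum, over learners making at most $T$ such queries, of the supremum of $\E\cR_\infty$ over admissible $\rho$ and permitted answers.

\begin{thm}\label{thm:sq}
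Fix $0<\kappa<1/(1+2\alpha\beta)$. For large $m$ and $m\le T\le\exp(m^\kappa)$,
\[
\mathfrak R(m,T)\asymp(\log m)^{-2\beta}(\log T)^{-2\alpha\beta}.
\]
The lower bound holds for every $T\ge m$. It holds even when $f$, $Q$ and the law of $\mu$ are known, and each $\mu$ is uniform on $\lceil\log_2m\rceil$ points of a segment.
\end{thm}

In particular, for $\alpha=1$, an SQ learner attaining the rate of \cite{SYZ} must have
\[
\log T\ge c\,m^{1/(2\beta+1)}(\log m)^{-1-1/(2\beta)},
\]
while $\log T=m^{1/(2\beta+1)}$ suffices by Theorem \ref{thm:upper}.

\subsection{Kernel methods and polynomial-time algorithms}

Say that an estimator \emph{uses $T$ unsupervised features} if its output lies in a linear space of dimension at most $T$ chosen without the responses. The space may be random and may depend on all the $\mu_i$ and all the bags. Kernel ridge regression, support vector regression and local averaging use $m$ such features, whatever the kernel or embedding. Choosing among polynomially many kernels by cross-validation uses $m^{O(1)}$ of them.

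\begin{thm}\label{thm:kernel}
For every estimator $\hat f$ using $T\ge2$ unsupervised features, and all $m,n$, some admissible $\rho$ has
\[
\E\cR_n(\hat f)\ge c(\log T)^{-2(1+\alpha)\beta},
\]
and likewise for $\cR_\infty$. Conversely, for large $m$, ridge regression with an explicit kernel runs in polynomial time and satisfies $\E\cR_n(\hat f)\le C(\log m)^{-2(1+\alpha)\beta}+2n^{-\beta}$ for every admissible $\rho$.
\end{thm}

For $\alpha=1$, the best kernel method therefore needs $\exp(\Theta(\varepsilon^{-1/(4\beta)}))$ bags to reach risk $\varepsilon$. A network needs $O(\varepsilon^{-1-1/(2\beta)})$.

To treat arbitrary algorithms we use \emph{learning with errors} (LWE) \cite{Regev}. Fix a dimension $k$, a modulus $2\le p\le k^{O(1)}$, and a symmetric noise $\zeta$ on $\mathbb Z_p$ with $\E\cos(2\pi\zeta/p)\ge1/2$. One may draw independent pairs $(a,b)$ with $a$ uniform in $\mathbb Z_p^k$. The task is to decide, with success probability $2/3$, whether $b=a\cdot z+\zeta$ for a fixed secret $z\in\mathbb Z_p^k$, or $b$ is uniform and independent of $a$. For $p=2$ and noise rate $1/4$, the best known running time is $2^{O(k/\log k)}$ \cite{BKW}.

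\begin{thm}\label{thm:lwe}
Suppose a learner has $\E\cR_n(\hat f)\le c(k\log p)^{-2(1+\alpha)\beta}$ for every admissible $\rho$, with $c$ a small constant. Suppose that reading the data, training and making one prediction take at most $T$ steps. Then LWE can be solved in $(kT)^{O(1)}$ steps. Consequently, for learners running in time $m^{O(1)}$ and any $\varepsilon>0$:
\begin{enumerate}
\item[(i)] if some such LWE problem has no polynomial-time algorithm, then worst-case risk $O(m^{-\varepsilon})$ is impossible;
\item[(ii)] if some such LWE problem has no $\exp(O(k^{1-\delta}))$-time algorithm for any $\delta>0$, then worst-case risk $O((\log m)^{-2(1+\alpha)\beta-\varepsilon})$ is impossible.
\end{enumerate}
\end{thm}

\subsection{Several inner integrals and arbitrary smoothness}

Now let $\alpha,\beta>0$ be arbitrary and $s\in\mathbb N$. Let $\cF^*$ consist of the functionals
\[
\mu\mapsto f\Big(\int_\Omega G_1\,d\mu,\dots,\int_\Omega G_s\,d\mu\Big),
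\]
with each $G_i$ in the unit ball of the H\"older space $C^\alpha(\R^d)$ and $f$ in the unit ball of $C^\beta(\R^s)$. At an integer order, the derivatives of the preceding order are required to be Lipschitz.

\begin{thm}\label{thm:general}
There is $\kappa>0$ such that, for the class $\cF^*$, large $m$ and $m\le T\le\exp(m^\kappa)$,
\[
\mathfrak R(m,T)\asymp(\log m)^{-2\beta}(\log T)^{-2\alpha\beta/d}.
\]
Up to an additional term $Cn^{-\min\{\beta,1\}}$, this rate is attained from $\hat D$ in $mnT$ operations. Theorems \ref{thm:kernel} and \ref{thm:lwe} hold for $\cF^*$ with $\alpha/d$ in place of $\alpha$ and $Cn^{-\min\{\beta,1\}}$ in place of $2n^{-\beta}$.
\end{thm}

So no finite amount of smoothness restores a polynomial rate at a polynomial budget.

\section{Related work and discussion}

The model, the architecture and the class $\cF$ come from \cite{SYZ}. Liu and Zhou \cite{LZ} have since developed a generalization analysis of Transformers for distribution regression. The polynomial rates known for kernel mean embeddings \cite{SSPG,FGZ} assume regularity of $f_\rho$ relative to the kernel. Theorem \ref{thm:kernel} shows that no kernel delivers such a rate uniformly on $\cF$. Zweig and Bruna \cite{ZB} separate classes of networks on measures according to which layers are trained. For vector inputs, networks are separated from linear methods in \cite{Barron,SN,WL}, among others, and our lower bound for $d_T$ uses the orthogonality argument of \cite{Barron}.

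Computational gaps for single-index and multi-index models are well understood for Gaussian or spherically symmetric inputs of growing dimension \cite{DPLB,LM}. In our problem the class is fixed, $d$ may equal $1$, and the input law is arbitrary. The high dimension is hidden in the fine scales of the univariate function $g$. The hard problems that we embed there are known. Lemma \ref{lem:parity} is the hypercontractivity argument of Feldman, Perkins and Vempala \cite{FPV} for planted parity constraints, with the dependence on the arity made explicit. The use of a cosine link to encode a lattice problem follows Song, Zadik and Bruna \cite{SZB}. Both embeddings use an oscillating link. Single-index models with a monotone Lipschitz link can be learned efficiently \cite{KKKS,GGKS}.

The main new ingredient is Theorem \ref{thm:app}. It shows that these hard instances are, up to constants, the worst that the class contains at each budget. Polynomial approximation of the link, the technique of \cite{SSS}, gives error $K^{-\beta}$ at degree $K$. A net of size $e^{CN}$ gives error $N^{-\alpha\beta}$. Theorem \ref{thm:app} multiplies the two gains and keeps the costs apart: the dictionary depends only on $N$, and the coefficient bound only on $K$. Its proof truncates an anchored decomposition in the sense of \cite{KSWW}, with blocks of a multiscale expansion of $g$ as the variables. Removing a coarse approximation and resolving the remainder to relative accuracy $1/K$ also underlies Novak's rate for quantum integration \cite{Novak}, where the exponent $1+\alpha/d$ appears too. The greedy iteration and its analysis follow \cite{Jones,BCDD}. We are not aware of an earlier determination of the widths, the kernel rate or the trade-off \eqref{eq:law} for functionals of measures.

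Three limitations should be kept in mind. First, the sharp lower bound along the whole curve is for SQ learners, and these do not include every use of stochastic gradient descent \cite{BS}. Theorem \ref{thm:lwe} covers all algorithms, but it is conditional and matches the exponent only at the polynomial-time end. Second, when $\log T=m^{1/(1+2\alpha\beta)-o(1)}$, our bounds may differ by a factor of up to $(\log m)^{2\beta}$. Third, we have not optimized the dependence on $n$.

\section{Proof of Main Results}

\subsection{An extrapolation formula}

Call a bounded function $\phi:\R^s\to\R$ \emph{$W$-bandlimited} if its Fourier transform is supported in the ball of radius $W$. Bernstein's inequality \cite{Nik} states that each directional derivative $\partial_v\phi$ is then $W$-bandlimited, with $\|\partial_v\phi\|_\infty\le W|v|\,\|\phi\|_\infty$.

\begin{lem}\label{lem:extra}
For $A_0,\gamma>0$ there is an integer $B=B(A_0,\gamma)$ with the following property. Let $K\in\mathbb N$. Let $\cB$ be a finite set whose elements have integer levels $j(b)\ge1$, with at most $2^jK$ elements at level $j$. Put
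\[
\Lambda=\Big\{U\subset\cB:\ \sum_{b\in U}j(b)\le BK\Big\}.
\]
There are numbers $(c_U)_{U\in\Lambda}$ with $\sum c_U=1$ and $\sum|c_U|\le(8^Be)^K$ such that
\[
\Big|\phi\Big(t+\sum_{b\in\cB}\ell_b\Big)-\sum_{U\in\Lambda}c_U\,\phi\Big(t+\sum_{b\in U}\ell_b\Big)\Big|\le e^{-K}\,\frac{\|\nabla\phi\|_\infty}{W}
\]
for all $W$-bandlimited $\phi$ and all $t,\ell_b\in\R^s$ satisfying
\begin{equation}\label{eq:decay}
W\sum_{j(b)=j}|\ell_b|\le A_0K2^{-\gamma j}\qquad(j\ge1).
\end{equation}
\end{lem}

\begin{proof}
Define $c_U=\sum_{S\in\Lambda,\,S\supset U}(-1)^{|S\setminus U|}$. These numbers do not depend on $\phi$, $t$ or the $\ell_b$. The family $\Lambda$ is closed under taking subsets, so
\[
\sum_Uc_U=\sum_{S\in\Lambda}\sum_{U\subset S}(-1)^{|S\setminus U|}=1,\qquad\sum_U|c_U|\le\sum_{S\in\Lambda}2^{|S|}\le2^{BK}|\Lambda|.
\]
The coefficient bound now follows from
\[
|\Lambda|\le4^{BK}\prod_{b\in\cB}(1+4^{-j(b)})\le4^{BK}\exp\Big(\sum_{j\ge1}2^jK4^{-j}\Big)=4^{BK}e^K.
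\]

Let $\Delta_b\phi=\phi(\cdot+\ell_b)-\phi$ and $\Delta_S=\prod_{b\in S}\Delta_b$. Translation by $\sum_{b\in\cB}\ell_b$ is the operator $\prod_b(1+\Delta_b)=\sum_{S\subset\cB}\Delta_S$. Expanding the differences gives
\[
\sum_{S\in\Lambda}\Delta_S\phi(t)=\sum_{U\in\Lambda}c_U\,\phi\Big(t+\sum_{b\in U}\ell_b\Big).
\]
The error is therefore $\sum_{S\notin\Lambda}\Delta_S\phi(t)$. For $S\ne\emptyset$, the number $\Delta_S\phi(t)$ is an average of values of $(\prod_{b\in S}\partial_{\ell_b})\phi$. Applying Bernstein's inequality $|S|-1$ times yields
\[
|\Delta_S\phi(t)|\le\frac{\|\nabla\phi\|_\infty}W\prod_{b\in S}\big(W|\ell_b|\big).
\]
Every $S\notin\Lambda$ has $\sum_{b\in S}j(b)>BK$. Hence, by \eqref{eq:decay},
\[
\sum_{S\notin\Lambda}\prod_{b\in S}\big(W|\ell_b|\big)\le2^{-\gamma BK/2}\prod_{b\in\cB}\big(1+2^{\gamma j(b)/2}W|\ell_b|\big)\le2^{-\gamma BK/2}\exp\Big(\frac{A_0K}{2^{\gamma/2}-1}\Big).
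\]
This is at most $e^{-K}$ once $B$ is large in terms of $A_0$ and $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:app}}

Let $I=[-2,2]$ and $N\ge4$. For $j\ge0$, mesh $j$ has spacing $\delta_j=4/(2^jN)$ and nodes $t_{j,i}=-2+i\delta_j$, $0\le i\le2^jN$. Let $\theta_{j,i}(t)=\sigma(1-|t-t_{j,i}|/\delta_j)$. Each of these hat functions is a combination of three ReLU units. At each level they sum to $1$ on $I$ and to at most $1$ elsewhere.

\begin{lem}\label{lem:spline}
For $u\in\Lip_\alpha$ there are integers $k_{j,i}$ with
\begin{equation}\label{eq:digits}
|k_{0,i}|\le2\delta_0^{-\alpha},\qquad|k_{0,i+1}-k_{0,i}|\le2,\qquad|k_{j,i}|\le3\quad(j\ge1),
\end{equation}
such that $u_L=\sum_{j=0}^L\delta_j^\alpha\sum_ik_{j,i}\theta_{j,i}$ satisfies $|u-u_L|\le\frac32\delta_L^\alpha$ on $I$ for all $L\ge0$.
\end{lem}

\begin{proof}
Put $u_{-1}=0$, and let $k_{j,i}$ be an integer nearest to $\delta_j^{-\alpha}(u-u_{j-1})(t_{j,i})$. Then $u_j$ is linear on each cell of mesh $j$ and is within $\delta_j^\alpha/2$ of $u$ at the nodes. Since $u$ varies by at most $\delta_j^\alpha$ on a cell, we get the error bound and the two bounds at level $0$. For $j\ge1$ we have $|k_{j,i}|\le\frac32\,2^\alpha+\frac12<4$.
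\end{proof}

Take $B=B(12,\alpha)$ from Lemma \ref{lem:extra}, and fix an integer $B'$ with $\alpha B'\ge1$ and $\beta B'\ge3B+3$. Let $\cS_\alpha$ be the set of all sums $\sum_{j\ge0}\delta_j^\alpha\sum_ik_{j,i}\theta_{j,i}$ whose integer coefficients satisfy \eqref{eq:digits} and
\begin{equation}\label{eq:cost}
\sum_{j\ge1}j\cdot\#\{i:k_{j,i}\ne0\}\le3B'N.
\end{equation}
Define $\cS_\beta$ in the same way, with the same $B'$. These functions are bounded by $C$ and involve at most $CN$ hats. Weighting each nonzero coefficient at level $j$ by $4^{-j}$ gives
\begin{equation}\label{eq:count}
|\cS_\alpha|,\ |\cS_\beta|\le(N+1)5^N\cdot4^{3B'N}\prod_{j\ge1}(1+6\cdot4^{-j})^{2^jN+1}\le e^{CN}.
\end{equation}

There are finitely many unit vectors $\xi_k$ such that $1$ and the powers $(\xi_k\cdot x)^l$, $1\le l\le q$, span the polynomials of degree at most $q$ \cite[Lemma 1]{SYZ}. By finite dimensionality, members of $\mathcal Q$ have such representations with coefficients bounded by $C$. Round these coefficients to a grid of spacing $cN^{-2/\alpha}$, and replace each $t^l$ by its piecewise linear interpolant on such a grid. This gives a set $\mathcal Q_N$ of at most $N^C$ shallow ReLU networks, of width at most $N^C$, which approximates every $Q\in\mathcal Q$ within $N^{-2/\alpha}$ on $\Omega$. Define
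\[
\cH_N=\Big\{\mu\mapsto\phi\Big(\int_\Omega\psi(\tilde Q(x))\,d\mu(x)\Big):\ \phi\in\cS_\beta,\ \psi\in\cS_\alpha,\ \tilde Q\in\mathcal Q_N\Big\}.
\]
The functions $\tilde Q$, $\psi$ and $\phi$ supply one hidden layer each. So these are FNNs of type $(2,3)$ with the stated bounds on number, width and size. They can be listed in $e^{CN}$ operations.

\begin{proof}[Proof of Theorem \ref{thm:app}]
Write $F(\mu)=f(t(\mu))$ with $t(\mu)=\int g(Q)\,d\mu$. Put $W=KN^\alpha\le N^2$ and $L=B'K$. Choose $\tilde Q\in\mathcal Q_N$ within $N^{-2/\alpha}$ of $Q$. Then $\tilde Q(\Omega)\subset I$ and $|g(Q)-g(\tilde Q)|\le1/W$.

\emph{Step 1: blocks.} At each level $1\le j\le L$, split the indices $0\le i\le2^jN$ into at most $2^jK$ blocks of at most $3N/K$ indices each. Let $\cB$ be the set of all blocks. Write the expansion of $g$ up to level $L$ from Lemma \ref{lem:spline} as $g_0+\sum_{b\in\cB}g_b$, where $g_b$ collects the terms in block $b$. Set
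\[
\ell_b=\int g_b(\tilde Q)\,d\mu,\qquad t_U=\int g_0(\tilde Q)\,d\mu+\sum_{b\in U}\ell_b .
\]
The hats of one level form a partition of unity, and $\mu$ has mass one. Hence, for every $\mu$,
\[
W\sum_{j(b)=j}|\ell_b|\le3W\delta_j^\alpha\le12K2^{-\alpha j},
\]
which is \eqref{eq:decay}. It also follows that $|t_U-t(\mu)|\le CN^{-\alpha}$ for all $U\subset\cB$, so $t_U\in I$ for large $N$. Since $\alpha B'\ge1$,
\[
|t_{\cB}-t(\mu)|\le W^{-1}+6N^{-\alpha}2^{-K}\le7/W .
\]

\emph{Step 2: extrapolation.} Let $\varphi$ be the probability density proportional to $(\sin(u/4)/u)^4$. It is $1$-bandlimited, and both $\varphi$ and $\varphi'$ are $O(|u|^{-4})$. The function $f_W(t)=\int f(t-u/W)\varphi(u)\,du$ is $W$-bandlimited, lies in $\Lip_\beta$, and satisfies $\|f-f_W\|_\infty\le CW^{-\beta}$. Also
\[
|f_W'(t)|=W\Big|\int\big(f(t-u/W)-f(t)\big)\varphi'(u)\,du\Big|\le CW^{1-\beta}.
\]
Lemma \ref{lem:extra} and Step 1 give, with coefficients independent of $\mu$,
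\begin{equation}\label{eq:extrap}
\Big|F(\mu)-\sum_{U\in\Lambda}c_Uf_W(t_U)\Big|\le CW^{-\beta}.
\end{equation}

\emph{Step 3: the outer function.} Expand $f_W$ up to level $L$ by Lemma \ref{lem:spline} with exponent $\beta$. Using the same blocks, write the result as $\phi_0+\sum_b\phi_b$. Substituting it for $f_W$ changes the sum in \eqref{eq:extrap} by at most
\[
(8^Be)^K\cdot6N^{-\beta}2^{-\beta B'K}\le6N^{-\beta}2^{-K}\le6W^{-\beta}.
\]
So $\|F-F^\sharp\|_\infty\le CW^{-\beta}$ for
\[
F^\sharp=\sum_{U\in\Lambda}c_U\Big[\phi_0(t_U)+\sum_{b\in\cB}\big((\phi_0+\phi_b)(t_U)-\phi_0(t_U)\big)\Big].
\]
For $U\in\Lambda$, the left side of \eqref{eq:cost} for $g_0+\sum_{b\in U}g_b$ is at most $BK\cdot3N/K\le3B'N$. For $\phi_0+\phi_b$ it is at most $L\cdot3N/K=3B'N$. Thus the functionals $\phi_0(t_U)$ and $(\phi_0+\phi_b)(t_U)$ belong to $\cH_N$. Their coefficients sum to one. Since $|\cB|\le2^{L+1}K$, the absolute values sum to at most $(8^Be)^K(1+2|\cB|)\le e^{CK}$.

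Finally, $\phi_0$ and $\phi_0+\phi_b$ are within $C(N^{-\beta}+W^{-\beta})\le CN^{-\alpha\beta}$ of $f$ on $I$, and $|f(t_U)-F(\mu)|\le CN^{-\alpha\beta}$. This proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}

All our lower bounds use one family of functionals. Let $1\le K\le N$ be integers and $x_i=(i/N,0,\dots,0)$. For $w\in[0,\infty)^N$ with $\sum w_i=K$, let $\mu_w$ be the measure with mass $w_i/K$ at $x_i$. Put
\begin{equation}\label{eq:amp}
A=(2\pi)^{-1}(KN^\alpha)^{-\beta}.
\end{equation}

\begin{lem}\label{lem:embed}
For each $u\in[0,1]^N$ there is $F\in\cF$ with $F(\mu_w)=A\cos(2\pi\,u\cdot w)$ for all $w$. Its components $f$ and $Q$ do not depend on $u$.
\end{lem}

\begin{proof}
Let $Q$ be the first coordinate, $W=KN^\alpha$ and $f(t)=A\cos(2\pi Wt)$. Let $g$ interpolate the values $g(i/N)=N^{-\alpha}u_i$ linearly, and extend it by constants outside $[1/N,1]$. Then $\int g(Q)\,d\mu_w=u\cdot w/W$. The bounds
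\[
|g(t)-g(t')|\le N^{-\alpha}\min\{1,N|t-t'|\},\qquad|f(t)-f(t')|\le W^{-\beta}\min\{1,W|t-t'|\}
\]
show that $g\in\Lip_\alpha$ and $f\in\Lip_\beta$.
\end{proof}

For a $K$-element set $S\subset\{1,\dots,N\}$, let $\mu_S$ be uniform on $\{x_i:i\in S\}$. For $z\in\{\pm1\}^N$, the choice $u_i=(1-z_i)/4$ gives $F_z\in\cF$ with
\begin{equation}\label{eq:parity}
F_z(\mu_S)=Az_S,\qquad z_S=\prod_{i\in S}z_i .
\end{equation}

\begin{lem}\label{lem:parity}
Let $N\ge32K$, let $S$ be a uniform $K$-element set, and let $z$ be uniform in $\{\pm1\}^N$. For every function $v$ of $S$ with $|v|\le1$,
\[
\mathbb P_z\big\{|\E_S[v(S)z_S]|>2^{-K}\big\}\le2^{-N/16}.
\]
\end{lem}

\begin{proof}
The polynomial $P(z)=\E_S[v(S)z_S]$ has degree at most $K$, and $\|P\|_2^2\le\binom NK^{-1}\le(K/N)^K$. For such a polynomial, hypercontractivity \cite[Theorem 9.21]{OD} gives $\|P\|_\lambda\le(\lambda-1)^{K/2}\|P\|_2$ for all $\lambda\ge2$. With $\lambda=N/(16K)$ we get $\|P\|_\lambda\le4^{-K}$. Markov's inequality bounds the probability by $2^{-K\lambda}$.
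\end{proof}

\begin{lem}\label{lem:orth}
For $T\ge2$ there are a finitely supported law $\nu$ on $\cP(\Omega)$ and a finite family in $\cF$ with the following property. For every linear space $V$ of dimension at most $T$, the mean over the family of the squared $L^2(\nu)$ distance to $V$ is at least $c(\log T)^{-2(1+\alpha)\beta}$.
\end{lem}

\begin{proof}
Take $K=\lceil\log_2T\rceil+1$ and $N=2K$. Let $\nu$ be the law of $\mu_S$, where $S$ contains one element of each pair $\{2j-1,2j\}$, chosen uniformly and independently. Consider the $2^K$ vectors $z$ whose odd coordinates equal $1$. By \eqref{eq:parity}, the corresponding $F_z/A$ are orthonormal in $L^2(\nu)$. By Bessel's inequality, the squared norms of their projections onto $V$ sum to at most $T\le2^{K-1}$. So the mean squared distance from $F_z$ to $V$ is at least $A^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
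Apply Theorem \ref{thm:app} with $N=\lfloor c\log T\rfloor$ and $K=\lfloor c\log R\rfloor$, and divide the members of $\cH_N$ by $C_0$. For small $c$ this gives the upper bound on $d_{T,R}$, and hence on $d_T\le d_{T,T}$. Lemma \ref{lem:orth} gives the lower bound on $d_T$.

For the remaining bound take $K=3\lceil\log_2R\rceil$ and $N=96\lceil\log_2T\rceil$. Let $h_1,\dots,h_T$ be bounded by $1$. By Lemma \ref{lem:parity} and a union bound, some $z$ has $|\E_S[h_i(\mu_S)z_S]|\le2^{-K}$ for all $i$. If $\|c\|_1\le R$, then
\[
\Big\|F_z-\sum_ic_ih_i\Big\|_\infty\ge\E_S\Big[\Big(F_z-\sum_ic_ih_i\Big)(\mu_S)\,z_S\Big]\ge A-R2^{-K}\ge A-R^{-2}.
\]
Since $R\ge\log T$, we have $A\ge c/(R\log R)\ge2R^{-2}$ for large $T$. So $d_{T,R}\ge A/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{pro}\label{pro:oracle}
Let $F^\sharp=\sum_{h\in\cH}c_hh$ with $\sum c_h=1$ and $\sum|c_h|\le R$. Suppose the $h$ with $c_h\ne0$ are at uniform distance at most $r$ from each other. Then the scheme of Definition \ref{def:greedy} satisfies
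\begin{equation}\label{eq:oracle}
\E\cR_n(\hat f)\le2\cR_n(F^\sharp)+\frac{32R^2r^2}M+\frac{64(M+1)\log(2|\cH|)}m .
\end{equation}
If the members of $\cH$ are bounded by $C$, a version of the scheme using at most $3M|\cH|^2$ statistical queries of tolerance $1/m$ satisfies
\begin{equation}\label{eq:oraclesq}
\cR_\infty(\hat f)\le\cR_\infty(F^\sharp)+\frac{16R^2r^2}M+\frac{CMR^4}m .
\end{equation}
\end{pro}

\begin{proof}
Fix $h_0$ with $c_{h_0}\ne0$. Then $F^\sharp=h_0+\sum c_h(h-h_0)$ lies in the convex hull of $\cA(h_0)$, which has diameter at most $2Rr$ in $\|\cdot\|_{\hat D}$. Let $e_k=\ED(v_k)-\ED(F^\sharp)$. Expand $\ED(v_{k-1}+\eta_k(a-v_{k-1}))$ in powers of $\eta_k$, and average over $a\in\cA(h_0)$ with the weights that represent $F^\sharp$. By convexity the linear term is at most $-\eta_ke_{k-1}$. Hence
\begin{equation}\label{eq:rec}
e_k\le(1-\eta_k)e_{k-1}+4\eta_k^2R^2r^2 .
\end{equation}
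Since $\eta_1=1$, induction gives $e_k\le16R^2r^2/(k+1)$. Selecting the best $h_0$ and truncating do not increase the empirical error, so
\begin{equation}\label{eq:opt}
\ED(\hat f)\le\ED(F^\sharp)+16R^2r^2/M .
\end{equation}

The output lies in a deterministic set $\mathcal V$ of at most $(2|\cH|)^{M+1}$ functionals bounded by $1$. Let $f_*(\hat\mu^n)=\E[y\mid\hat\mu^n]$ and
\[
\xi_v=(v(\hat\mu^n)-y)^2-(f_*(\hat\mu^n)-y)^2 .
\]
The bag and the response are independent given $\mu$. Therefore
\[
\E\xi_v=\cR_n(v)-\cR_n(f_*)=\E\big(v(\hat\mu^n)-f_*(\hat\mu^n)\big)^2 .
\]
For $v\in\mathcal V$ we have $|\xi_v|\le4$ and $\E\xi_v^2\le16\,\E\xi_v$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\E\exp((\E\xi_v-2\xi_v)/64)\le1$. By independence of the $m$ observations and Jensen's inequality,
\[
\E\max_{v\in\mathcal V}\Big[\cR_n(v)-\cR_n(f_*)-2\big(\ED(v)-\ED(f_*)\big)\Big]\le\frac{64\log|\mathcal V|}m .
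\]
Take $v=\hat f$ and use \eqref{eq:opt} and $\cR_n(f_*)\ge0$. This gives \eqref{eq:oracle}.

For the SQ version, replace each empirical average by a query for the corresponding mean under $\rho$. The averaged functions are bounded by $CR^2$, so after rescaling each answer has error at most $\epsilon=CR^2/m$. Use $h$ in forming $\cA(h_0)$ when the answer for $\E(h(\mu)-h_0(\mu))^2$ is at most $r^2+\epsilon$. Then \eqref{eq:rec} holds for the population error, with $r^2+2\epsilon$ in place of $r^2$ and an extra term $2\epsilon$. The final selection loses another $2\epsilon$. Thus
\[
\cR_\infty(\hat f)-\cR_\infty(F^\sharp)\le16R^2(r^2+2\epsilon)/M+2(M+1)\epsilon,
\]
which implies \eqref{eq:oraclesq}. The distances take $|\cH|^2$ queries and the iterations at most $2M|\cH|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For small constants $c_2<c_1/2$, set
\[
N=\lfloor c_1\log T\rfloor,\qquad K=\Big\lceil c_2\log\frac m{N^{1+2\alpha\beta}}\Big\rceil,\qquad W=KN^\alpha,
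\]
\[
R=e^{C_0K},\qquad r=2C_0N^{-\alpha\beta},\qquad M=\lceil R^2K^2\rceil .
\]
For large $m$ we have $1\le K\le N$. Theorem \ref{thm:app}, applied to $F=f_\rho$, provides an $F^\sharp$ as required in Proposition \ref{pro:oracle}. The average of $g(Q)$ over a bag has conditional variance at most $1/n$, so $\cR_n(F)\le n^{-\beta}$. Hence
\begin{equation}\label{eq:bias}
\cR_n(F^\sharp)\le CW^{-2\beta}+2n^{-\beta}.
\end{equation}
Next, $R^2r^2/M\le CK^{-2}N^{-2\alpha\beta}\le CW^{-2\beta}$. If $c_2$ is small, then $MR^4K^2\le e^{CK}\le Cm/N^{1+2\alpha\beta}$, and so
\begin{equation}\label{eq:var}
MR^4N/m\le CK^{-2}N^{-2\alpha\beta}\le CW^{-2\beta}.
\end{equation}
As $\log|\cH_N|\le C_0N$, inequality \eqref{eq:oracle} gives $\E\cR_n(\hat f)\le CW^{-2\beta}+4n^{-\beta}$. This is \eqref{eq:upper}, because $K\ge c\log(em/(\log T)^{1+2\alpha\beta})$.

Listing $\cH_N$ and evaluating it on all bags takes $mne^{CN}$ operations. The iterations take $CM|\cH_N|^2m\le me^{CN}$ more. For small $c_1$ the total is at most $mnT$.
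\end{proof}

\subsection{Proof of Theorem \ref{thm:sq}}

\begin{proof}
With the parameters just chosen, the SQ version of the scheme makes at most $e^{CN}\le T$ queries. By \eqref{eq:oraclesq} and \eqref{eq:var}, its risk is at most $C(KN^\alpha)^{-2\beta}$. When $\log T\le m^\kappa$ we have $K\ge c\log m$, which gives the upper bound.

For the lower bound take $K=\lceil\log_2m\rceil\ge2$ and $N=32\lceil\log_2T\rceil\ge32K$. Under $\rho_z$, the input is $\mu_S$ with $S$ a uniform $K$-element set, and $y\in\{\pm1\}$ has conditional mean $Az_S$. This law is admissible by \eqref{eq:parity}. Let $\rho_0$ have the same inputs and an independent uniform sign as response. For any query $\chi$,
\[
\int\chi\,d\rho_z-\int\chi\,d\rho_0=A\,\E_S[v_\chi(S)z_S],\qquad v_\chi(S)=\tfrac12\big(\chi(\mu_S,1)-\chi(\mu_S,-1)\big).
\]
Let the oracle for $\rho_z$ answer $\int\chi\,d\rho_0$ whenever this is permitted, and the exact value otherwise.

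Fix the random seed of the learner and run it with the answers $\int\chi\,d\rho_0$. This determines at most $T$ queries and an output $h$. Let $h'$ be the truncation of $h$ to $[-A,A]$. Apply Lemma \ref{lem:parity} to the functions $v_\chi$ and to $h'(\mu_S)/A$. With probability at least $1-(T+1)T^{-2}\ge1/2$ over $z$, all their correlations with $z_S$ are at most $2^{-K}\le1/m$ in absolute value. For such $z$ the learner receives the same answers under $\rho_z$ and returns $h$. Its risk is at least
\[
\E_S\big(h'(\mu_S)-Az_S\big)^2\ge A^2-2A^22^{-K}\ge A^2/2 .
\]
Averaging over the seed and $z$ shows that some $\rho_z$ forces expected risk at least $A^2/4$. By \eqref{eq:amp}, this is at least $c(\log m)^{-2\beta}(\log T)^{-2\alpha\beta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel}}

\begin{proof}
Draw the inputs from the law $\nu$ of Lemma \ref{lem:orth}. Let $y=F(\mu)$, with $F$ chosen uniformly from the family in that lemma. The feature space $V$ of the estimator is independent of $F$. Condition on $V$, and apply the lemma to $V$ for $\cR_\infty$ and to $B_nV$ for $\cR_n$. This proves the lower bounds.

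For the upper bound take $N=K=\lfloor c\log m\rfloor$. Use the feature map $\Phi(\mu)=|\cH_N|^{-1/2}(h(\mu))_{h\in\cH_N}$, which satisfies $|\Phi|\le C_0$, and the kernel $\Phi(\mu)\cdot\Phi(\mu')$. Its dimension is polynomial in $m$. By Theorem \ref{thm:app}, $F^\sharp=w^\sharp\cdot\Phi$ with $|w^\sharp|^2\le e^{3C_0N}\le m^{1/8}$ for small $c$.

Let $\hat f=\hat w\cdot\Phi$, where $\hat w$ minimizes $\ED(w\cdot\Phi)+m^{-1/4}|w|^2$. Comparison with $w=0$ and with $w^\sharp$ gives
\[
|\hat w|^2\le m^{1/4},\qquad\ED(\hat f)\le\ED(F^\sharp)+m^{-1/8}.
\]
Let $\Sigma$ and $\hat\Sigma$ be the true and empirical second moment matrices of $(\Phi(\hat\mu^n),y)$. The true and empirical squared errors of $w\cdot\Phi$ differ by at most $(1+|w|^2)\|\Sigma-\hat\Sigma\|_{\rm HS}$, and $\E\|\Sigma-\hat\Sigma\|_{\rm HS}^2\le C/m$. Therefore
\[
\E\cR_n(\hat f)\le\cR_n(F^\sharp)+m^{-1/8}+Cm^{-1/4}.
\]
Now apply \eqref{eq:bias} with $W=N^{1+\alpha}$.
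\end{proof}

\subsection{Proof of Theorem \ref{thm:lwe}}

\begin{proof}
Take $K=k\lceil\log_2p\rceil$ and $N=2K$, so that $A^2\asymp(k\log p)^{-2(1+\alpha)\beta}$. We may assume that the expected risk of the learner is at most $A^2/160$.

Identify $j\in\{1,\dots,K\}$ with a pair $(i,l)$, where $1\le i\le k$ and $0\le l<\lceil\log_2p\rceil$. Given an LWE pair $(a,b)$, let $w_{2j}$ be the fractional part of $2^la_i/p$, and let $w_{2j-1}=1-w_{2j}$. Note that $w$ determines $a$. Draw a bag from $\mu_w$ and, independently, a sign $y$ with mean $A\cos(2\pi b/p)$. These draws can be simulated with negligible error in total variation and polynomial overhead.

Suppose $b=a\cdot z+\zeta$. Let $u_{2j}$ be the binary digit of $z_i$ of weight $2^l$, and let $u_{2j-1}=0$. Then $u\cdot w\equiv a\cdot z/p\pmod1$. By symmetry of the noise,
\[
\E[y\mid\mu_w]=\omega A\cos(2\pi\,u\cdot w),\qquad\omega=\E\cos(2\pi\zeta/p)\in[\tfrac12,1].
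\]
By Lemma \ref{lem:embed}, and since $\omega\cF\subset\cF$, the simulated law $\rho$ is admissible. The mean of a character of $\mathbb Z_p^k$ is $0$ or $1$, so $\E\cos^2(2\pi\,a\cdot z/p)\ge1/2$. Thus $\E f_\rho(\mu)^2\ge A^2/8$.

Train the learner on the simulated data and put $h=\Pi\hat f$. By Markov's inequality, $\cR_n(h)\le A^2/16$ with probability at least $9/10$. In that event a fresh observation satisfies
\[
\E[y\,h(\hat\mu^n)]=\E[f_\rho(\mu)h(\hat\mu^n)]\ge\tfrac12\big(\E f_\rho(\mu)^2-\cR_n(h)\big)\ge A^2/32 .
\]
If instead $b$ is uniform, this correlation is $0$ for every $h$. Comparing its average over $CA^{-4}=k^{O(1)}$ fresh observations with $A^2/64$ decides between the two cases. The total time is $(kT)^{O(1)}$.

For (i), apply this with $m$ a sufficiently large power of $k$. For (ii), take $m=\lceil\exp(k^{1-\delta})\rceil$, where $\delta>0$ is so small that $(1-\delta)(2(1+\alpha)\beta+\varepsilon)>2(1+\alpha)\beta$.
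\end{proof}

\appendix
\section*{Appendix}

Here we adapt the two basic constructions, Lemma \ref{lem:embed} and Theorem \ref{thm:app}, to the class $\cF^*$. The dictionary now uses piecewise polynomials and indicators in place of ReLU units.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\gamma=\alpha/d$ and $W=KN^\gamma$.

\emph{Lower bounds.} Take $x_1,\dots,x_N\in\Omega$ on a grid of spacing $cN^{-1/d}$. Fix a smooth bump $\varphi$ with $\varphi(0)=1$ and with support so small that the terms of
\[
G_1(x)=c'N^{-\gamma}\sum_iu_i\,\varphi\big(N^{1/d}(x-x_i)\big)
\]
have disjoint supports. Let the other $G_i$ vanish, and let $f(t)=A\cos(2\pi Wt_1/c')$ with $A=c''W^{-\beta}$. For small $c'$ and $c''$ these functions lie in the required unit balls. So Lemma \ref{lem:embed} holds for $\cF^*$ with this $A$. The proofs of the lower bounds in Theorems \ref{thm:sq}, \ref{thm:kernel} and \ref{thm:lwe} now apply unchanged.

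\emph{Expansion of $G=(G_1,\dots,G_s)$.} Let $N\ge K$ be a power of $2^d$. For $j\in d\mathbb Z$ with $2^jN\ge1$, partition $[-1,1]^d$ into $2^jN$ congruent cubes, and put $\epsilon_j=(2^jN)^{-\gamma}$. Start from zero and pass through the levels in increasing order. On each cube of level $j$, subtract the current approximation from the Taylor polynomial of $G$ of degree $\lceil\alpha\rceil-1$. Write the difference in coordinates that rescale the cube to $[0,1]^d$. Round its coefficients to multiples of $\epsilon_j$, and add the rounded polynomial to the approximation on that cube.

After level $j$ the error is a Taylor remainder plus a rounding error, so it is at most $C\epsilon_j$. By equivalence of norms on polynomials, each added coefficient is $\epsilon_j$ times an integer bounded by $C$.

Group the cubes of each level $j>0$ into at most $2^jK$ blocks of at most $2N/K$ cubes. Let $\ell_b$ be the integral against $\mu$ of the terms in block $b$. Cubes of one level are disjoint, so \eqref{eq:decay} holds with $A_0=C$. For $U\in\Lambda$, let $\psi_U$ be the sum of all terms of level at most $0$ and all terms in blocks of $U$. The levels $j\le0$ contain at most $2N$ cubes in total. The other terms of $\psi_U$ have levels summing to at most $2BN$. Counting as in \eqref{eq:count}, all $\psi_U$ lie in an explicit set $\cS$ of at most $e^{CN}$ functions bounded by $C$, which does not depend on $G$.

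\emph{Extrapolation.} Let $f_W$ be the convolution of $f$, at scale $1/W$, with a kernel whose Fourier transform is smooth, even, supported in the unit ball and equal to $1$ near $0$. Its moments of positive order vanish, so Taylor's formula gives $\|f-f_W\|_\infty\le CW^{-\beta}$. Also $\|f_W\|_\infty\le C$ and $\|\nabla f_W\|_\infty\le CW$. The bounds in Lemma \ref{lem:extra} do not depend on the number of levels. Taking enough levels, we get for $F(\mu)=f(\int G\,d\mu)$ that
\[
\Big|F(\mu)-\sum_{U\in\Lambda}c_Uf_W\Big(\int\psi_U\,d\mu\Big)\Big|\le C(W^{-\beta}+e^{-K}).
\]

Assume $W^{\max\{\beta,1\}}\le e^K$. Partition $[-C,C]^s$ into at most $e^{CK}$ cubes $E$ of side at most $(8^Be^2)^{-K}/W$, and replace $f_W$ on each cube by its value at the centre. This adds an error of at most $Ce^{-K}$. Let $\cH$ consist of $0$ and the functionals $\mu\mapsto\mathbf 1_E(\int\psi\,d\mu)$ with $\psi\in\cS$. Then $|\cH|\le e^{CN}$, and we have found $F^\sharp=\sum c_hh$ with
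\[
\|F-F^\sharp\|_\infty\le CW^{-\beta},\qquad\sum|c_h|\le R=e^{CK}.
\]
The coefficient of the zero functional is chosen so that $\sum c_h=1$. As in \eqref{eq:bias}, we have $\cR_n(F^\sharp)\le C(W^{-2\beta}+n^{-\min\{\beta,1\}})$.

\emph{Learning.} Let $N$ be the largest power of $2^d$ not exceeding $c_1\log T$, and let $K=\lfloor c_2\log m\rfloor$. Take $r=1$ and $M=\lceil R^2W^{2\beta}\rceil$. Choose $c_1$, then $c_2$, then $\kappa$ sufficiently small. For large $m$ we then have $K\le N$, $W^{\max\{\beta,1\}}\le e^K$ and
\[
MR^4N/m\le e^{CK}m^{\kappa-1}\le m^{-1/2}\le e^{-2K}\le W^{-2\beta}.
\]
Proposition \ref{pro:oracle} gives the upper bound both from $\hat D$ and from statistical queries, with $mne^{CN}\le mnT$ operations and $e^{CN}\le T$ queries respectively. Finally, for $T=m$ we have $|\cH|R^2\le m^{1/8}$, so the argument for ridge regression in the proof of Theorem \ref{thm:kernel} applies to $\cH$.
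\end{proof}

\begin{thebibliography}{99}

\bibitem{Barron} {\sc Barron, A.~R.} Universal approximation bounds for superpositions of a sigmoidal function. {\em IEEE Trans. Inform. Theory 39} (1993), 930--945.

\bibitem{BCDD} {\sc Barron, A.~R., Cohen, A., Dahmen, W., and DeVore, R.~A.} Approximation and learning by greedy algorithms. {\em Ann. Statist. 36} (2008), 64--94.

\bibitem{BS} {\sc Barzilai, D., and Shamir, O.} Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

\bibitem{BKW} {\sc Blum, A., Kalai, A., and Wasserman, H.} Noise-tolerant learning, the parity problem, and the statistical query model. {\em J. ACM 50} (2003), 506--519.

\bibitem{DPLB} {\sc Damian, A., Pillaud-Vivien, L., Lee, J.~D., and Bruna, J.} Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

\bibitem{FGZ} {\sc Fang, Z., Guo, Z.-C., and Zhou, D.-X.} Optimal learning rates for distribution regression. {\em J. Complexity 56} (2020), 101426.

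\bibitem{FPV} {\sc Feldman, V., Perkins, W., and Vempala, S.} On the complexity of random satisfiability problems with planted solutions. In {\em STOC} (2015). arXiv:1311.4821.

\bibitem{GGKS} {\sc Gollakota, A., Gopalan, P., Klivans, A.~R., and Stavropoulos, K.} Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.

\bibitem{Jones} {\sc Jones, L.~K.} A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. {\em Ann. Statist. 20} (1992), 608--613.

\bibitem{KKKS} {\sc Kakade, S.~M., Kalai, A.~T., Kanade, V., and Shamir, O.} Efficient learning of generalized linear and single index models with isotonic regression. In {\em NIPS} (2011).

\bibitem{Kearns} {\sc Kearns, M.} Efficient noise-tolerant learning from statistical queries. {\em J. ACM 45} (1998), 983--1006.

\bibitem{KSWW} {\sc Kuo, F.~Y., Sloan, I.~H., Wasilkowski, G.~W., and Wo\'zniakowski, H.} On decompositions of multivariate functions. {\em Math. Comp. 79} (2010), 953--966.

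\bibitem{LM} {\sc Latourelle-Vigeant, H., and Misiakiewicz, T.} Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

\bibitem{LZ} {\sc Liu, P., and Zhou, D.-X.} Generalization analysis of Transformers in distribution regression. arXiv:2606.29256.

\bibitem{Nik} {\sc Nikol'skii, S.~M.} {\em Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.

\bibitem{Novak} {\sc Novak, E.} Quantum complexity of integration. {\em J. Complexity 17} (2001), 2--16.

\bibitem{OD} {\sc O'Donnell, R.} {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PSRW} {\sc P\'oczos, B., Singh, A., Rinaldo, A., and Wasserman, L.} Distribution-free distribution regression. In {\em AISTATS} (2013), 507--515.

\bibitem{Regev} {\sc Regev, O.} On lattices, learning with errors, random linear codes, and cryptography. {\em J. ACM 56} (2009), article 34.

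\bibitem{SSS} {\sc Shalev-Shwartz, S., Shamir, O., and Sridharan, K.} Learning kernel-based halfspaces with the 0-1 loss. {\em SIAM J. Comput. 40} (2011), 1623--1646.

\bibitem{SYZ} {\sc Shi, Z., Yu, Z., and Zhou, D.-X.} Learning theory of distribution regression with neural networks. arXiv:2307.03487.

\bibitem{SZB} {\sc Song, M.~J., Zadik, I., and Bruna, J.} On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.

\bibitem{SN} {\sc Suzuki, T., and Nitanda, A.} Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. arXiv:1910.12799.

\bibitem{SSPG} {\sc Szab\'o, Z., Sriperumbudur, B.~K., P\'oczos, B., and Gretton, A.} Learning theory for distribution regression. {\em J. Mach. Learn. Res. 17} (2016). arXiv:1411.2066.

\bibitem{WL} {\sc Wu, L., and Long, J.} A spectral-based analysis of the separation between two-layer neural networks and linear methods. arXiv:2108.04964.

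\bibitem{ZB} {\sc Zweig, A., and Bruna, J.} A functional perspective on learning symmetric functions with neural networks. In {\em ICML} (2021), 13023--13032.

\end{thebibliography}

\end{document}
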